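# One Cut Suffices for Maximizing Profits in WDM Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an undirected ring with $n$ nodes, $k$ wavelengths and arbitrary positive integer edge capacities. We are given $m$ requests, each asking for one wavelength between two nodes and offering a positive profit. Li, Li, Wang and Zhao (2005) gave a 2-approximation algorithm, with time bound $\mathcal O(kn(2n+m))$, for selecting, routing and coloring a most profitable set of requests. It tries all $n$ ways of cutting the ring into a chain, and its analysis rests on an exchange argument for an extremal optimal routing.

We give a simpler proof of this result. It is enough to delete one edge of minimum capacity, because every feasible routing in the ring splits into two sets of requests, each of which can be served in the remaining chain. A single minimum-cost flow computation then gives the ratio 2 in $\mathcal O(k(m+n\log n))$ time, counting arithmetic operations at unit cost.

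**Keywords:** WDM ring, routing, path coloring, minimum-cost flow, approximation algorithm

## 1. Introduction

In an optical network with wavelength division multiplexing (WDM), a connection occupies a path and keeps one wavelength along it. Connections that share a fiber need different wavelengths. Since wavelengths are scarce, some requests may have to be rejected, and one wants to serve a set of largest total profit.

On rings the problem is *NP*-hard even when all profits are equal and the number of wavelengths is the only constraint (Wan and Liu, 1998). For that case Nomikos et al. (2003) obtained the ratio $3/2$ by combining a chain computation with a matching computation, and Caragiannis (2009) improved the ratio further. Bampas et al. (2011) studied profits when the paths are prescribed.

Li et al. (2005) allowed arbitrary profits, arbitrary edge capacities and a free choice of routes. Their main result (Theorem 5 of their paper) is a 2-approximation algorithm with time bound $\mathcal O(kn(2n+m))$. They show that, in some optimal routing, some edge carries at most half of the profit. For this they make $n$ even, choose an optimum that minimizes first the length and then the number of its longest paths, and reroute two paths that cover the ring. The proof does not identify the edge, so the algorithm tries all of them.

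The work closest to our argument is the ring-to-chain reduction of Chakrabarti et al. (2007) for unsplittable flow; see also Bonsma et al. (2011). It splits an optimal solution at an edge of minimum capacity. One algorithm handles the remaining chain, a second (a knapsack algorithm) handles the paths through that edge, and the better answer is returned. Anand and Erlebach (2003) gave a related 2-approximation for prescribed paths without colors, and Li et al. (2005) compare two such candidates in bidirected rings.

In this paper we borrow the split at a minimum-capacity edge and observe that the second algorithm is unnecessary for the problem of Li et al. The requests routed through that edge are so few that they can all be served in the chain. Thus the proof needs no extremal choice, exchange argument, enumeration of cuts or second candidate.

We use the following notation. A chain has nodes $1,\dots,n$ and edges $e_j=(j,j+1)$ for $1\le j<n$. A ring has the additional edge $e_n=(n,1)$. The capacity of $e_j$ is a positive integer $c_j=c(e_j)$. A *request* is a pair $\{s_i,t_i\}$ of distinct nodes with a profit $p_i>0$, and the same pair may occur several times.

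A *routing* $\mathcal Q$ selects some of the requests and one path joining the nodes of each. Its profit $p(\mathcal Q)$ is the total profit of the selected requests, and its *load* $L(\mathcal Q,e_j)$ is the number of its paths that contain $e_j$. A routing is *$k$-feasible* if $L(\mathcal Q,e_j)\le c_j$ for all $j$ and its paths can be colored with $k$ colors so that paths sharing an edge get different colors. The two problems, under the names given by Li et al., are these.

**Maximizing Profits in Chains (MPC) and in Rings (MPR)**

INSTANCE: a chain (for MPC) or a ring (for MPR) $G$ with edge capacities, a positive integer $k$, and $m$ requests with profits;

QUESTION: find a $k$-feasible routing of maximum profit.

We write $OPT(G)$ for this maximum. Running times count arithmetic operations and comparisons at unit cost.

Section 2 solves MPC exactly, using only the textbook algorithm for minimum-cost flow. Section 3 proves the ratio 2 for MPR. Section 4 concludes.

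## 2. Solving the chain exactly

The flow model of this section is due to Arkin and Silverberg (1987) and Carlisle and Lloyd (1995). The idea of enforcing edge capacities by arcs of very negative cost is due to Li et al. (2005). We give a short complete proof, with a correction to the capacities of those arcs.

We use the successive shortest path algorithm in the following form.

**Theorem 1** (Edmonds and Karp, 1972; Tarjan, 1983; Fredman and Tarjan, 1987). *Suppose that an acyclic network with $n$ nodes, $a$ arcs, integer capacities and real costs has an $s$-$t$ flow of integer value $k\ge1$. Then an integer minimum-cost $s$-$t$ flow of value $k$ can be found by at most $k$ shortest path computations. The total time is $\mathcal O(kna)$ with the Bellman–Ford algorithm, and $\mathcal O(k(a+n\log n))$ with node potentials and Fibonacci heaps.*

### 2.1. The network

In a chain each request has a unique path, and we may assume $s_i<t_i$. Put
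$$b_j=\min\{k,c_j\},\qquad M=1+\sum_{i=1}^m p_i .$$
The network $N$ has nodes $1,\dots,n$, source $1$, sink $n$, and the following arcs:

- for each request $i$, a *request arc* $(s_i,t_i)$ of capacity $1$ and cost $-p_i$;
- for each edge $e_j$, an *idle arc* $(j,j+1)$ of capacity $b_j$ and cost $0$;
- for each edge $e_j$, a *reserved arc* $(j,j+1)$ of capacity $k-b_j$ and cost $-M$.

All arcs point to the right. Hence an assignment of arc values within the capacities is a flow of value $k$ if and only if, for every $j<n$, exactly $k$ units cross from $\{1,\dots,j\}$ to $\{j+1,\dots,n\}$. Saturating the idle and reserved arcs gives one such flow.

**Lemma 2.** *Let $f$ be an integer minimum-cost flow of value $k$ in $N$, and let $\mathcal Q$ be the routing of the requests whose arcs carry flow. Then $\mathcal Q$ is an optimal solution of* MPC.

**Proof:** Let $\mathcal R$ be any $k$-feasible routing, so that $L(\mathcal R,e_j)\le b_j$ for all $j$. Put one unit on each request arc of $\mathcal R$, saturate the reserved arcs, and put $b_j-L(\mathcal R,e_j)$ units on the $j$th idle arc. This is a flow of value $k$. Let $u$ be the total capacity that $f$ leaves unused on the reserved arcs. Since $f$ costs no more than the flow just built,
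$$p(\mathcal Q)\ \ge\ p(\mathcal R)+Mu. \tag{1}$$
Taking $\mathcal R=\emptyset$ gives $Mu\le p(\mathcal Q)<M$, so the nonnegative integer $u$ is zero. Thus $k-b_j$ of the $k$ units crossing $e_j$ use its reserved arc, and $L(\mathcal Q,e_j)\le b_j\le c_j$.

As $N$ is acyclic, $f$ decomposes into $k$ directed paths from $1$ to $n$, each carrying one unit. Give color $h$ to the requests whose arcs lie on the $h$th path. These requests occupy edge-disjoint parts of the chain. Hence $\mathcal Q$ is $k$-feasible, and it is optimal by (1). □

*Remark.* Li et al. give the reserved arc the capacity $\max\{0,\min\{k,x_j\}-c_j\}$, where $x_j$ is the number of input paths through $e_j$. This is too small when $c_j<x_j<k$. For example, with $k=3$, unit capacities and requests $\{1,2\},\{1,3\}$, their flow accepts both requests. The capacity $k-b_j$ avoids this.

### 2.2. The algorithm

**Algorithm CHAIN**

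INPUT: an instance of MPC.

OUTPUT: an optimal routing with its coloring.

*Step 1.* Build $N$ and compute an integer minimum-cost flow $f$ of value $k$.

*Step 2.* Decompose $f$ into $k$ unit paths, and serve the requests on the $h$th path with color $h$.

**End of CHAIN**

**Theorem 3.** *Algorithm* CHAIN *solves* MPC *in $\mathcal O(k(m+n\log n))$ time, or in $\mathcal O(kn(2n+m))$ time if the Bellman–Ford algorithm is used.*

**Proof:** Correctness is Lemma 2. The network has $m+2(n-1)$ arcs and is built in linear time, so Theorem 1 gives both bounds for Step 1. Each unit path has fewer than $n$ arcs, so Step 2 takes $\mathcal O(kn+m)$ time. □

## 3. A 2-approximation for the ring

The following lemma is the whole analysis of the ring.

**Lemma 4.** *Let $e$ be an edge of minimum capacity in a ring $G$. Let $G-e$ be the chain obtained by deleting $e$, with all other data unchanged. Then*
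$$OPT(G)\le 2\,OPT(G-e).$$

**Proof:** Take any optimal routing in $G$. Its paths that avoid $e$ form a $k$-feasible routing in $G-e$, so their profit is at most $OPT(G-e)$.

The remaining paths, say $q$ of them, all contain $e$, so $q\le k$ and $q\le c(e)$. Route just these $q$ requests in $G-e$, each with its own color. This uses at most $k$ colors, and every edge $e'$ has load at most $q\le c(e)\le c(e')$. So their profit is also at most $OPT(G-e)$. Adding the two bounds proves the lemma. □

**Algorithm RING**

INPUT: an instance of MPR on a ring $G$.

OUTPUT: a $k$-feasible routing with its coloring.

*Step 1.* Find an edge $e$ of minimum capacity.

*Step 2.* Return the result of CHAIN on $G-e$, with the nodes renumbered along this chain.

**End of RING**

**Theorem 5.** *Algorithm* RING *is a 2-approximation algorithm for* MPR*, with arbitrary positive profits and positive integer capacities. It runs in $\mathcal O(kn(2n+m))$ time if the Bellman–Ford algorithm is used, and in $\mathcal O(k(m+n\log n))$ time with node potentials and Fibonacci heaps.*

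**Proof:** A $k$-feasible routing in $G-e$ is $k$-feasible in $G$. By Theorem 3 and Lemma 4, the output has profit $OPT(G-e)\ge OPT(G)/2$. Finding $e$ and renumbering take $\mathcal O(n+m)$ time, so the time bounds are those of Theorem 3. □

*Remark.* Algorithm RING is one iteration of the loop of Li et al., who return the best of all $n$ chain optima. The ratio 2 for their algorithm, run with an exact chain routine, therefore follows at once. Their time bound charges linear time to each of at most $kn$ shortest path computations. We neither prove nor need a linear bound for shortest paths: with only $k$ such computations, Bellman–Ford already meets their total.

*Remark.* The analysis of RING is tight. Take $k=1$, $c_n=1$, all other capacities $2$, and unit-profit requests $\{1,2\}$ and $\{1,n\}$. The ring serves both requests, while $G-e_n$ serves only one.

The edge in Lemma 4 cannot be chosen arbitrarily. Take $c_n=k$, all other capacities $1$, and $k$ unit-profit copies of $\{1,n\}$. Then $OPT(G)=k$ and $OPT(G-e_n)=1$.

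## 4. Conclusion

In an undirected WDM ring, deleting an edge of minimum capacity loses at most half of the optimal profit, because the requests that used this edge fit into the remaining chain on their own. Together with one minimum-cost flow computation, this gives the 2-approximation of Li et al. (2005) within a smaller time bound. The argument uses the freedom to route a request either way round the ring under the same edge capacities. We make no claim for prescribed paths or for bidirected rings.
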